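# Counting the Regions of Imprecise Markov Decision Process Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite partition of a Euclidean Markov decision process induces an imprecise process that bounds its expected cost from both sides. For computation, the induced sets of transition distributions are usually enlarged to sets of a convenient format. We ask how many additional regions this costs when the partition is chosen optimally for the format. For bounded horizons we determine the worst-case number of regions needed for accuracy $\varepsilon$, uniformly in the dimension. It is polynomial in $1/\varepsilon$ for the induced sets, quasi-polynomial for bounds on events, exponential for belief functions and 2-monotone capacities, and a tower of exponentials for probability intervals. The first three bounds persist when only the expected duration is bounded. Intervals then fail altogether: for a switched linear system on the torus, no partition of any shape brings their error below a fixed constant.

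## 1 Introduction

Markov decision processes (MDPs) over continuous domains are commonly analysed through finite abstractions. Jaeger, Bacci, Bacci, Larsen and Jensen [13] partition the state space of a *Euclidean* MDP into measurable regions. To each region and action they assign the set of transition distributions that occur in the region. The resulting *imprecise* MDP (IMDP) gives lower and upper bounds on the expected cost.

Value iteration on an IMDP has to optimize over these sets, and [13] observes that this requires methods adapted to their structure. The usual remedy is to enlarge them to sets of a standard *format*, most often one interval for each transition probability.

For example, let $t_1,t_2,t_3,t_4$ have expected costs $0,1,0,1$ and lie in separate regions. Let a further region consist of two cost-free states. One moves uniformly to $\{t_1,t_2\}$ and the other uniformly to $\{t_3,t_4\}$. The induced IMDP returns their exact expected cost $1/2$. With intervals, each of the four probabilities ranges over $[0,1/2]$, and the bounds become $0$ and $1$. The loss disappears if we split the two states. It also disappears if we *merge* $t_1$ with $t_3$ and $t_2$ with $t_4$.

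A comparison on a fixed partition therefore does not reveal what a format costs. We ask instead: *can the precision lost to a format always be recovered by another partition, and how large must that partition be?* Our contributions are the following.

- For $m$ actions and horizon $N\ge2$, we determine the worst-case number of regions needed to bring the two bounds within $\varepsilon$ of each other (Theorem 1). Logarithms are binary, and $\exp_j$ is the $j$-fold iterate of $x\mapsto 2^x$.

| Format of the transition sets | Number of regions |
|---|---|
| induced sets of [13] | $\Theta(\varepsilon^{-(m+1)})$ |
| bounds on all events | $2^{(m/2+o(1))\log^2(1/\varepsilon)}$ |
| belief functions, 2-monotone capacities | $2^{\Theta(1/\varepsilon)}$ |
| probability intervals | $\exp_{N-1}(\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$ |

- We give a process that stops with probability $1/2$ at every step and has no arbitrarily accurate interval abstractions (Theorem 2). The first three rows continue to apply to it.

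*Related Work.* *Interval abstractions* go back at least to work on bounded-parameter MDPs [7] and three-valued model checking [6]. Gracia and Lahijanian [8] study multi-interval and set-valued abstractions, which belong to our event and belief formats. They compare these on a common partition. Schmidt et al. [15] compare interval and game abstractions, also on a common partition. The closest result to Theorem 2 is [9, Theorem 4], where a particular interval construction, based on reachable sets, gives trivial bounds on arbitrarily fine uniform partitions. Theorem 2 covers all measurable partitions and all sound choices of intervals.

*Aggregation by value* is known to give approximations whose size does not depend on the state space [1,12]. Our polynomial upper bound adapts that idea to guaranteed two-sided bounds. *Lower bounds on abstraction size* are derived in [4] for deterministic systems, with accuracy measured on trajectories.

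*Outer approximation* of a single imprecise probability by a simpler one is studied in [14]. Our belief functions use the quantile discretization of [18]. Their exponential rate reflects the classical entropy bound for monotone functions [17].

We know of no earlier separation of these formats that allows each its own best partition, and of no precedent for the quasi-polynomial and tower rates in this setting.

## 2 Euclidean MDP and Termination

**Definition 1 (Euclidean MDP [13]).** An EMDP $\mathcal M=(\mathcal S,\mathcal G,Act,T,\mathcal C)$ consists of

- a compact set $\mathcal S\subseteq\mathbb R^K$, for some $K$, and a measurable goal set $\mathcal G\subseteq\mathcal S$;
- a finite set $Act$ of $m$ actions;
- transition distributions $T_{s,a}$ on $\mathcal S$ and costs $\mathcal C(s,a)\in[0,1]$, both measurable in $s$.

The goal set is absorbing and has cost zero.

We write $P(f)$ for the integral of $f$ under $P$, and $V(s)$ for the minimal expected total cost from $s$. By [13, Section 2.1], $V$ is the limit of value iteration started at $0$, and
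$$V(s)=\min_a\big(\mathcal C(s,a)+T_{s,a}(V)\big).\tag{1}$$

**Definition 2 (Horizon, duration).** Let $N,H$ be positive integers.

- $\mathcal M$ has *horizon* $N$ if there is a measurable rank function $\mathcal S\to\{0,\dots,N\}$ that vanishes exactly on $\mathcal G$ and almost surely decreases in every transition from a non-goal state.
- $\mathcal M$ has *duration* $H$ if there is a measurable $W:\mathcal S\to[0,H]$ that vanishes on $\mathcal G$ and satisfies $W(s)\ge1+T_{s,a}(W)$ for all $s\notin\mathcal G$ and all $a$.

Thus $W$ bounds the expected number of remaining steps. Horizon $N$ implies duration $N$, and induction on the value iterates gives $V\le W$.

## 3 Imprecise MDP and Formats

**Definition 3 (Abstraction).** An *abstraction* of $\mathcal M$ consists of

- a finite partition $\mathcal A$ of $\mathcal S$ into measurable regions, each contained in or disjoint from $\mathcal G$;
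- for each region $\nu$ and action $a$, a closed set $\Gamma(\nu,a)$ of distributions on $\mathcal A$ that contains the marginal of $T_{s,a}$ for every $s\in\nu$.

Goal regions lead only to goal regions. The cost set $\mathcal C^*(\nu,a)$ is the closure of $\{\mathcal C(s,a):s\in\nu\}$.

The smallest choice of $\Gamma$ gives the *induced IMDP* of [13]. For $\mathrm{opt}\in\{\min,\max\}$ put
$$(\mathcal L^{\mathrm{opt}}f)(\nu)=\min_a\Big(\operatorname{opt}\,\mathcal C^*(\nu,a)+\operatorname*{opt}_{q\in\Gamma(\nu,a)}q(f)\Big).$$
Let $E^{\mathrm{opt}}$ be the limit of the iterates of $\mathcal L^{\mathrm{opt}}$ from $0$. It is a fixed point [13, Theorem 2 and its proof]. We regard functions on $\mathcal A$ as functions on $\mathcal S$. Then
$$E^{\min}\le V\le E^{\max}.\tag{2}$$
This is [13, Theorem 3] for the induced IMDP, and enlarging $\Gamma$ only widens the bounds. The *gap* of the abstraction is $g=E^{\max}-E^{\min}$.

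**Definition 4 (Formats).** An abstraction has one of the following formats if all its sets $\Gamma(\nu,a)$ have the stated form.

- **Credal (cr):** any closed set.
- **Event bounds (ev):** $\{q: l(B)\le q(B)\le u(B)\text{ for all }B\subseteq\mathcal A\}$.
- **2-monotone (2m):** $\{q:q(B)\le u(B)\text{ for all }B\subseteq\mathcal A\}$, where $u$ is monotone and submodular, $u(\emptyset)=0$ and $u(\mathcal A)=1$.
- **Belief function (bel):** $\{\sum_i w_iq_i: q_i(F_i)=1\}$, for fixed probability weights $w_i$ and nonempty *focal sets* $F_i\subseteq\mathcal A$.
- **Intervals (int):** $\{q:l(\nu')\le q(\nu')\le u(\nu')\text{ for all }\nu'\in\mathcal A\}$.

Belief functions [5] and intervals [3] are special cases of the 2-monotone format; see [2] for background. We use the following property of that format [16].

> **Greedy property.** For every chain of subsets of $\mathcal A$, a 2-monotone set contains a $q$ with $q(B)=u(B)$ for all $B$ in the chain.

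Call a distribution $P$ on $\mathcal S$ *admissible* for $(\nu,a)$ if its marginal lies in $\Gamma(\nu,a)$. Our lower bounds find admissible distributions with the wrong expected cost.

**Lemma 1.** *Let $\nu$ be a region.*

**A.** *If $s,s'\in\nu$ and $P$ is admissible for $(\nu,a)$, then $g(\nu)\ge V(s')-\mathcal C(s,a)-P(V)$.*

**B.** *If $T$ and $\mathcal C$ do not depend on the action, there is an action $a$ such that*
$$g(\nu)\ge|\mathcal C(s)-\mathcal C(s')|+|P(V)-P'(V)|$$
*for all $s,s'\in\nu$ and all $P,P'$ admissible for $(\nu,a)$.*

When we use part B, admissibility refers to this action. All proofs are in Appendix B.

## 4 Approximation by Small Partitions

For a format $F$, let $n_F(\mathcal M,\varepsilon)$ be the least number of regions of an abstraction in format $F$ with $g\le\varepsilon$ everywhere. Asymptotic statements refer to $\varepsilon\to0$. Their constants depend only on $m$ and on $N$ or $H$.

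We begin with upper bounds. They assume no continuity.

**Proposition 1.** *An EMDP of duration $H$ has abstractions with $g\le\varepsilon$ of each of the following kinds.*

1. *An induced IMDP with $O(\varepsilon^{-(m+1)})$ regions. Its transition sets can be replaced by polytopes cut out of the simplex by three linear inequalities each.*
2. *An abstraction by event bounds with at most $2^{\frac m2\log^2\frac1\varepsilon+O(\log\frac1\varepsilon\log\log\frac1\varepsilon)}$ regions, which constrains only $\log\frac1\varepsilon+O(1)$ events.*
3. *An abstraction by belief functions with $2^{O(1/\varepsilon)}$ regions and $O(1/\varepsilon)$ focal sets for each region and action.*

The three constructions control the mean, the binary digits and the quantiles of the successor's value, respectively. Each constraint keeps its meaning when successor regions are split. Interval constraints do not, and so our interval construction adds one exponential per time step.

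**Proposition 2.** *If $\mathcal M$ has horizon $N\ge2$, then $n_{\rm int}(\mathcal M,\varepsilon)\le\exp_{N-1}(O(\varepsilon^{-1}\log\varepsilon^{-1}))$.*

All four bounds are optimal, even if the gap only has to be small on average.

**Proposition 3.** *Let $m\ge1$, $N\ge2$, and let $\varepsilon$ be small. For each format below there are an EMDP with $m$ actions and horizon $N$, and a distribution $\mu$ on its states, such that every abstraction in that format with $\mu(g)\le\varepsilon$ has at least the stated number of regions.*

1. *Credal: $\Omega(\varepsilon^{-(m+1)})$.*
2. *Event bounds: $2^{\frac m2\log^2\frac1\varepsilon-O(\log\frac1\varepsilon\log\log\frac1\varepsilon)}$.*
3. *2-monotone: $2^{\Omega(1/\varepsilon)}$.*
4. *Intervals: $\exp_{N-1}(\Omega(\varepsilon^{-1}\log\varepsilon^{-1}))$.*

Together the propositions give our first main result.

**Theorem 1.** *Fix $m\ge1$ and $N\ge2$. Let $R_F(\varepsilon)$ be the supremum of $n_F(\mathcal M,\varepsilon)$ over all EMDPs with $m$ actions and horizon $N$. Then*
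$$\begin{aligned}
R_{\rm cr}(\varepsilon)&=\Theta(\varepsilon^{-(m+1)}),\\
R_{\rm ev}(\varepsilon)&=2^{(m/2+o(1))\log^2(1/\varepsilon)},\\
R_{\rm 2m}(\varepsilon),\ R_{\rm bel}(\varepsilon)&=2^{\Theta(1/\varepsilon)},\\
R_{\rm int}(\varepsilon)&=\exp_{N-1}\big(\Theta(\varepsilon^{-1}\log\varepsilon^{-1})\big).
\end{aligned}$$

In particular, event bounds can be far more economical than belief functions. This is compatible with the opposite dominance in [8, Theorem 2], where the event bounds are computed from the same reachable sets that define the focal sets.

Proposition 1 needs only bounded duration, whereas Proposition 2 needs a horizon. That difference cannot be removed.

**Theorem 2.** *There is an EMDP with one action and duration $2$, whose state space consists of sixteen unit squares and a goal state, such that every interval abstraction satisfies $\mu(g)>2^{-21}$. Here $\mu$ is uniform on the squares.*

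The distributions $\mu$ can be replaced by a single initial state, at the price of one more time step. Add a cost-free state $s_0$ whose transition distribution is $\mu$. The fixed-point equations give $g(s_0)\ge\mu(g)$, and the extra state does not affect the lower-bound proofs.

## 5 Examples

We now describe the processes behind the lower bounds. Each has a single goal state. A *leaf* is a state that pays a fixed cost and moves to the goal. Where actions are not mentioned, all actions behave identically.

### 5.1 Bounded Horizon

Examples 1–4 prove the four parts of Proposition 3. They are continuous EMDPs in the sense of [13], since each is finite or depends affinely on a point of a cube.

**Example 1 (Credal sets).** There is one leaf, of cost $1$. The other non-goal states are the points $x=(v,c_1,\dots,c_m)$ of $[\frac12,1]\times[0,\frac12]^m$, and $\mu$ is uniform on them. Action $a$ costs $c_a$. It moves to the leaf with probability $v-c_a$, and otherwise to the goal.

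Here $V(x)=v$. An IMDP can combine the cost of one state with the transition of another, so all $m+1$ coordinates have to be resolved.

**Example 2 (Event bounds).** Let $d=\lfloor\log\frac1\varepsilon\rfloor$ and $k=d^2$. Take $v\in[0,1]^k$ from Lemma 3, and leaves $t_1,\dots,t_k$ with costs $v_1,\dots,v_k$. The other non-goal states are the points $x=(p_a)_{a\in Act}$ of $X=([0,\frac1k]^k)^m$, and $\mu$ is uniform on $X$. Action $a$ costs $1-p_a\cdot v$. It moves to $t_i$ with probability $p_{a,i}$, and otherwise to the goal.

Here $V=1$ on $X$. By linear programming duality, an accurate region has to nearly fix the probabilities of $d$ linearly independent events for each action.

**Example 3 (2-monotone capacities).** Let $k=\lfloor1/(16\varepsilon)\rfloor$, and take leaves $t_0,\dots,t_k$, where $t_i$ costs $i/k$. The other non-goal states are the words of the binary code $Y\subseteq\{0,1\}^k$ from Lemma 2, and $\mu$ is uniform on $Y$. The state $y$ costs nothing. It draws $i\in\{1,\dots,k\}$ uniformly and moves to $t_{i-1+y_i}$.

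**Example 4 (Intervals).** Let $k=\lfloor1/(256N\varepsilon)\rfloor\ge16$ and $Y_1=\{0,\dots,k-1\}$. Recursively, let $Y_{j+1}\subseteq\{0,\dots,k-1\}^{Y_j}$ be the code from Lemma 2. The non-goal states form disjoint layers $X_j=Y_j\times\{0,1\}$ for $1\le j\le N$.

- The state $(z,b)\in X_1$ is a leaf of cost $(b+z/k)/2$.
- The state $(y,b)\in X_{j+1}$ costs $b/2$. It draws $z\in Y_j$ uniformly, and moves to $(z,1)$ with probability $y(z)/k$ and to $(z,0)$ otherwise.

The distribution $\mu$ draws a layer uniformly, and then a state in it uniformly. Once an abstraction separates most states of one layer, it is forced to separate most states of the next.

### 5.2 Unbounded Horizon

**Example 5 (The process of Theorem 2).** Let $U_0,\dots,U_3$ be the matrices
$$\begin{pmatrix}1&\pm2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm2&1\end{pmatrix},$$
and let $f_h(x)=4U_hx \bmod 1\in[0,1)^2$. The non-goal states are the pairs $(x,j)$ with $x\in[0,1]^2$ and *mode* $j\in\{0,\dots,15\}$.

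The cost of $(x,j)$ is $(3j+x_1)/48$ for even $j$, and $(3j+x_2)/48$ for odd $j$. The state moves to the goal with probability $1/2$. It moves to each of
$$t_i(x)=\big(f_{\lfloor i/4\rfloor}(x),\,i\big),\qquad 0\le i\le15,$$
with probability $1/32$. Taking $W=2$ off the goal shows that the duration is $2$.

Two states in one accurate region must stay together for as long as they pass through accurate regions, while the maps $f_h$ drive them apart. A small set of inaccurate regions cannot block all paths, because the four maps have a spectral gap.

## 6 Conclusion

The format of the transition sets decides whether a dimension-independent approximation has polynomial, quasi-polynomial, exponential or tower size, and whether it exists at all. A simple description of the sets is not the obstacle, since three linear inequalities already achieve the polynomial bound. The growth comes from restricting which inequalities may be used.

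These results concern worst-case size. The upper bounds use the function $V$, so they do not give an algorithm for finding the partition. The bounded-horizon examples may grow with $\varepsilon$, and Example 5 has atomic transitions. They do not contradict the convergence of grid abstractions for a fixed system with Lipschitz densities.

## A Codes, Generic Vectors and Expansion

The first lemma is the Gilbert–Varshamov bound.

**Lemma 2.** *Over an alphabet of size $k$ there is a set of words of length $n$ with pairwise Hamming distances at least $n/4$, whose size is at least $e^{n/8}$ if $k=2$, and at least $k^{n/2}$ if $k\ge16$.*

*Proof.* Take a maximal such set. The open balls of radius $n/4$ around its words cover all words. For $k=2$, a ball contains at most a fraction $e^{-n/8}$ of them, by Hoeffding's inequality. For $k\ge16$, it contains at most $2^nk^{n/4}\le k^{n/2}$ words. ∎

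**Lemma 3.** *Let $d\ge2$ and $k=d^2$. There is $v\in[0,1]^k$ such that $\operatorname{dist}_\infty(v,F)\ge2^{-r-3}/d$ for every $0\le r<d$ and every $r$-dimensional subspace $F\subseteq\mathbb R^k$ spanned by $0/1$ vectors.*

*Proof.* Fix $F$ and put $\delta=2^{-r-3}/d$. Write a basis of $F$ as the columns of a $k\times r$ matrix, and choose a set $I$ of $r$ rows with maximal absolute determinant. By Cramer's rule, all $f\in F$ satisfy $f_j=\sum_{i\in I}\alpha_{ji}f_i$, with fixed coefficients $|\alpha_{ji}|\le1$.

If $v$ is within $\delta$ of $F$, then $|v_j-\sum_{i\in I}\alpha_{ji}v_i|\le(r+1)\delta\le d\delta$ for all $j\notin I$. The set of such $v\in[0,1]^k$ has volume at most $(2d\delta)^{k-r}=2^{-(r+2)(k-r)}$.

There are at most $2^{kr}$ subspaces for each $r$. The total excluded volume is therefore at most
$$\sum_{r<d}2^{-2k+r(r+2)}\le d\,2^{-k}<1.\qquad∎$$

The last lemma is a form of the Margulis–Gabber–Galil estimate [10]. We include the standard weighting proof; compare [11, Section 8].

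**Lemma 4.** *With the maps of Example 5, let $J\varphi=\frac14\sum_h\varphi\circ f_h$. If $\varphi\in L^2([0,1)^2)$ has mean zero, then $J\varphi$ has mean zero and $\|J\varphi\|_2^2\le\frac34\|\varphi\|_2^2$.*

*Proof.* Multiplication by $4$ and by each $U_h$ preserves Lebesgue measure on the torus. It therefore suffices to bound $\psi\mapsto\frac14\sum_h\psi\circ U_h$ on functions of mean zero.

The set of the four matrices is closed under inversion and transposition. In Fourier coordinates the operator is thus $\frac14A$, where $A$ is the symmetric adjacency operator on $\mathbb Z^2\setminus\{0\}$ that joins $(a,b)$ to $(a\pm2b,b)$ and $(a,b\pm2a)$.

If $ab\ne0$ and $|a|\ne|b|$, three of these neighbours have larger $\ell_1$ norm than $(a,b)$ and one has smaller norm. Otherwise two have larger norm and two have equal norm. Let $\gamma(\xi,\xi')$ be $1/\sqrt3$, $1$ or $\sqrt3$ according as $\xi'$ has larger, equal or smaller norm than $\xi$. Summing
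$$2|c_\xi c_{\xi'}|\le\gamma(\xi,\xi')|c_\xi|^2+\gamma(\xi',\xi)|c_{\xi'}|^2$$
over all edges gives $|\langle c,Ac\rangle|\le\max\{2\sqrt3,\,2+2/\sqrt3\}\,\|c\|^2$. Hence $\|\frac14A\|\le\sqrt3/2$. ∎

## B Proofs

### Proof of Lemma 1

The fixed-point equation and (2) give
$$E^{\min}(\nu)\le\mathcal C(s,a)+P(E^{\min})\le\mathcal C(s,a)+P(V).\tag{3}$$
Since $E^{\max}(\nu)\ge V(s')$, part A follows.

For B, let $a$ attain the minimum in the fixed-point equation for $E^{\max}(\nu)$. Then $E^{\max}(\nu)\ge\mathcal C(s')+P'(V)$. Subtract (3), and note that $s,s'$ and $P,P'$ can be interchanged independently. ∎

### Proof of Proposition 1

**Step 1: a base partition.** Let $d\ge1$ be least with $24H^22^{-d}\le\varepsilon$. Put
$$\eta=H2^{-d},\qquad\hat V=\eta\min\{\lfloor V/\eta\rfloor,2^d-1\},\qquad\hat W=\lceil3W\rceil.$$
Then $0\le V-\hat V\le\eta$. For $s\notin\mathcal G$ we have $3\le\hat W(s)\le3H$ and
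$$T_{s,a}(\hat W)\le3T_{s,a}(W)+1\le\hat W(s)-2.\tag{4}$$

Let $\mathcal A_0$ have $\mathcal G$ as one region. Classify the other states by $\hat V(s)$, by $\hat W(s)$, by $\lfloor\mathcal C(s,a)/\eta\rfloor$ for every $a$, and by the first action attaining the minimum in (1). This gives $O(\varepsilon^{-(m+1)})$ measurable regions.

All three abstractions refine $\mathcal A_0$, keep $\mathcal G$ as one region, and use $\Gamma(\mathcal G,a)=\{\delta_{\mathcal G}\}$.

**Step 2: a sufficient condition.** Suppose that for all $\nu\ne\mathcal G$, all $a$ and all $q\in\Gamma(\nu,a)$,
$$q(\hat W)\le\hat W(\nu)-1,\qquad\inf_{s\in\nu}T_{s,a}(\hat V)-\eta\le q(\hat V)\le\sup_{s\in\nu}T_{s,a}(\hat V)+\eta.\tag{5}$$
We show that $g\le\varepsilon$.

By the first inequality, all value iterates are at most $\hat W$. So $E^{\rm opt}$ is finite and vanishes on $\mathcal G$.

For $c\in\mathcal C^*(\nu,a)$ and $s\in\nu$, the number $c+T_{s,a}(\hat V)$ is within $2\eta$ of $\mathcal C(s,a)+T_{s,a}(V)$. The latter is at least $\hat V(\nu)$ for every action. For the recorded action it equals $V(s)\le\hat V(\nu)+\eta$. With (5), this gives $|\mathcal L^{\rm opt}\hat V-\hat V|\le4\eta$.

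Let $D$ be the maximum of $|E^{\rm opt}-\hat V|/\hat W$ over the non-goal regions. At a maximizing region,
$$D\hat W(\nu)\le\big|\mathcal L^{\rm opt}E^{\rm opt}-\mathcal L^{\rm opt}\hat V\big|(\nu)+4\eta\le D(\hat W(\nu)-1)+4\eta.$$
Hence $D\le4\eta$, and $g\le2\cdot4\eta\cdot3H\le\varepsilon$.

By (4), condition (5) holds in particular if
$$\text{on each }\Gamma(\nu,a),\quad q(\hat V)\text{ varies by at most }\eta\text{ and }q(\hat W)\text{ by at most }1.\tag{6}$$

**Step 3: induced sets.** On $\mathcal A_0$, the three inequalities (5) define a polytope. By (4) it contains the induced transition set. Step 2 applies to both choices of $\Gamma$, which proves part 1.

**Step 4: event bounds.** There are unions $B_j$ and $B'_l$ of regions of $\mathcal A_0$ such that
$$\hat V=\eta\sum_{j=0}^{d-1}2^j\mathbf 1_{B_j},\qquad\hat W=\sum_{l=1}^{3H}\mathbf 1_{B'_l}.$$
Divide $[0,1]$ into $d2^j$ equal intervals for $B_j$, and into $3H$ equal intervals for each $B'_l$. Refine $\mathcal A_0$ by recording, for each action, which intervals contain the probabilities of these events under $T_{s,a}$.

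Let $\Gamma(\nu,a)$ require these $d+3H$ probabilities to lie in the closures of the recorded intervals. Then (6) holds. The number of regions is at most
$$|\mathcal A_0|\,\big(d^d\,2^{d(d-1)/2}\,(3H)^{3H}\big)^m.$$
Since $d=\log\frac1\varepsilon+O(1)$, part 2 follows.

**Step 5: belief functions.** Call $(\hat W(s),\hat V(s))$ the *level* of $s$. Order the $k=(3H+1)2^d$ possible levels lexicographically, and put $n=2k$.

For given $s,a$, let $Q$ be the quantile function of the level under $T_{s,a}$. Let $x_0$ and $x_n$ be the lowest and highest level, and let $x_i=Q(i/n)$ for $0<i<n$. Refine $\mathcal A_0$ by recording this nondecreasing sequence for every action. There are at most $2^{n+k}$ such sequences, so there are at most $|\mathcal A_0|8^{km}=2^{O(1/\varepsilon)}$ regions.

For $1\le i\le n$, let $F_i$ consist of the regions with level in $[x_{i-1},x_i]$. Let $\Gamma(\nu,a)$ have these focal sets, each with weight $1/n$. The marginal of $T_{s,a}$ can be sampled by drawing $\xi$ uniformly from $(0,1)$ and then drawing a region conditionally on the level $Q(\xi)$. If $(i-1)/n<\xi<i/n$, the region lies in $F_i$. So each $F_i$ is nonempty, and the marginal lies in $\Gamma(\nu,a)$.

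If $h$ is a function of the level, then $q(h)$ varies on $\Gamma(\nu,a)$ by at most $1/n$ times the total variation of $h$ along the order. That total variation is at most $2(3H+1)H=n\eta$ for $\hat V$, and it is $3H\le n$ for $\hat W$. Thus (6) holds. ∎

### Proof of Proposition 2

Let $\ell=\lceil2N(N+1)/\varepsilon\rceil$. We partition each rank separately, and every region leads only to regions of lower rank. Hence $E^{\rm opt}\le N$. We construct bounds $n_j$ on the number of regions of rank at most $j$, and ensure that
$$|E^{\rm opt}-V|\le j(N+1)/\ell\quad\text{on rank }j.\tag{7}$$

Rank $0$ is the single region $\mathcal G$. Classify the states of rank $1$ by their first optimal action, and by which of $\ell$ equal subintervals of $[0,1]$ contains $V(s)$. For such a region, both bounds lie between $\inf_\nu V$ and $\sup_\nu V$. So (7) holds, with $n_1=m\ell+1$.

At rank $j\ge2$, record for each action its cost to precision $1/\ell$, and the probability of every region of lower rank to precision $1/(\ell n_{j-1})$. Let $\Gamma$ be given by the recorded intervals. Every $q\in\Gamma(\nu,a)$ is within $\ell_1$ distance $1/\ell$ of the marginal of $T_{s,a}$, for every $s\in\nu$. The error therefore grows by at most $1/\ell+N/\ell$. This proves (7), and hence $g\le\varepsilon$.

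We may take
$$n_j=n_{j-1}+\big(\ell\,(\ell n_{j-1})^{n_{j-1}}\big)^m.$$
As $n_{j-1}\ge\ell$, we have $\log n_j=O(n_{j-1}\log n_{j-1})$. Thus $\log n_2=O(\ell\log\ell)$, and $n_j^2\le2^{n_{j-1}^2}$ for large $\ell$. It follows that $n_N\le\exp_{N-1}(2\log n_2)$. ∎

### Proof of Proposition 3

Fix an abstraction with $\mu(g)\le\varepsilon$. By Markov's inequality, the regions with $g<2\varepsilon$ have total $\mu$-measure at least $1/2$.

**Part 1.** In Example 1, let $x$ and $x'$ share a region. Apply Lemma 1A with $s=x'$ and $s'=x$. The choice $P=T_{x',a}$ gives $g\ge v-v'$, and the choice $P=T_{x,a}$ gives $g\ge c_a-c'_a$. By symmetry, $g\ge\|x-x'\|_\infty$.

A region with $g<2\varepsilon$ therefore has measure at most $(4\varepsilon)^{m+1}$. There are at least $\frac12(4\varepsilon)^{-(m+1)}$ such regions.

**Part 2.** In Example 2, let $\nu$ be a region with $g(\nu)<2\varepsilon$, and suppose that $Y=\nu\cap X$ has positive measure. We bound $\mu(Y)$. For $q\in\mathbb R^k$ and $B\subseteq\{1,\dots,k\}$, write $q(B)=\sum_{i\in B}q_i$.

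Fix an action $a$, and let $q_a$ minimize $q\cdot v$ over the polytope
$$\inf_{x\in Y}p_a(B)\le q(B)\le\sup_{x\in Y}p_a(B)\qquad\text{for all }B.$$
Extend $q_a$ to a distribution by putting the remaining mass on the goal. For distributions of this kind, the probability of a given union of regions is $q(B)$ or $1-q(B)$, for a fixed $B$. Hence $q_a$ obeys every event bound that all the $p_a$ from $Y$ obey, and so it is admissible. Lemma 1A gives $(p_a-q_a)\cdot v\le2\varepsilon$ for all $x\in Y$.

By the optimality conditions of linear programming, $v=\sum_B\lambda_B\mathbf 1_B$. Here $\lambda_B>0$ only if the lower constraint for $B$ is active at $q_a$, and $\lambda_B<0$ only if the upper one is. Therefore
$$\sum_B|\lambda_B|\,|p_a(B)-q_a(B)|=(p_a-q_a)\cdot v\le2\varepsilon\qquad(x\in Y).$$
Let $e_a(B)$ be the mean of $|p_a(B)-q_a(B)|$ under $\mu(\cdot\mid Y)$. Then $\sum_B|\lambda_B|e_a(B)\le2\varepsilon$.

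We now choose events $B_{a,0},\dots,B_{a,d-1}$ with linearly independent indicator vectors. Let $F$ be the span of the first $r$ of these vectors. By Lemma 3,
$$\sum_{B:\ \mathbf 1_B\notin F}|\lambda_B|\ \ge\ \operatorname{dist}_\infty(v,F)\ \ge\ 2^{-r-3}/d.$$
Since $\varepsilon\le2^{-d}$, there is an event $B_{a,r}$ with indicator outside $F$ and
$$e_a(B_{a,r})\le\beta_r:=16d\,2^{r-d}.$$

Do this for every action. The sum $\sum_{a,r}|p_a(B_{a,r})-q_a(B_{a,r})|/\beta_r$ has mean at most $md$ on $Y$. So at least half of the measure of $Y$ lies in
$$Z=\{x\in X:\ |p_a(B_{a,r})-q_a(B_{a,r})|\le2md\beta_r\text{ for all }a,r\}.$$

For each $a$, the $d\times k$ matrix of indicator vectors has a nonsingular $d\times d$ submatrix. Its determinant is an integer, so it has absolute value at least $1$. Conditionally on the other coordinates, the corresponding $d$ coordinates of $p_a$ have density $k^d$ on their cube. A change of variables gives
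$$\mu(Y)\le2\mu(Z)\le2\Big(\prod_{r=0}^{d-1}4mdk\beta_r\Big)^m=2\,(64md^4)^{md}\,2^{-md(d+1)/2}.$$
The number of regions is therefore at least $2^{md^2/2-O(d\log d)}$.

**Part 3.** In Example 3, put $\Phi_y(t)=T_y(\{V\ge t\})$. For $(i-1)/k<t\le i/k$ we have $\Phi_y(t)=(k-i+y_i)/k$. So distinct words $y,y'\in Y$ satisfy
$$\int_0^\infty|\Phi_y-\Phi_{y'}|\,dt\ge\frac1{4k}.$$

Suppose that $y$ and $y'$ share a region $\nu$. Let $u$ define $\Gamma(\nu,a)$ for the action $a$ of Lemma 1B. Let $B_t$ be the set of regions on which the maximum of $V$ is at least $t$. These sets form a chain, and $u(B_t)\ge\max\{\Phi_y(t),\Phi_{y'}(t)\}$.

The greedy property gives $q\in\Gamma(\nu,a)$ with $q(B_t)=u(B_t)$ for all $t$. Place the mass that $q$ assigns to each region on a maximizer of $V$ in that region. This yields an admissible $P$ with
$$P(V)=\int_0^\infty u(B_t)\,dt\ge\int_0^\infty\max\{\Phi_y,\Phi_{y'}\}\,dt.$$
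Apply Lemma 1B with $P'=T_y$ and with $P'=T_{y'}$, and average:
$$g(\nu)\ge\frac12\int_0^\infty|\Phi_y-\Phi_{y'}|\,dt\ge\frac1{8k}\ge2\varepsilon.$$
So a region with $g<2\varepsilon$ contains at most one word. There are at least $\frac12e^{k/8}$ such regions.

**Part 4.** In Example 4, $V(y,1)-V(y,0)=1/2$ in every layer. The mean of $g$ on each layer is at most $N\varepsilon$. Call a state *crowded* if its region contains another state of the same layer.

We show by induction on $j$ that every crowded state of $X_j$ has $g\ge1/(16k)$. By Markov's inequality, this implies that at most a fraction $16kN\varepsilon\le1/16$ of $X_j$ is crowded.

Distinct states of $X_1$ differ in cost by at least $1/(2k)$, so Lemma 1B settles $j=1$.

Now let distinct states $(y,b),(y',b')\in X_{j+1}$ share a region. If $b\ne b'$, their costs give $g\ge1/2$. Otherwise $y\ne y'$. Let $Z$ be the set of $z\in Y_j$ for which neither $(z,0)$ nor $(z,1)$ is crowded. By induction, $|Y_j\setminus Z|\le|Y_j|/8$. Hence $y$ and $y'$ differ in at least $|Y_j|/8$ coordinates of $Z$.

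Define $y^+=\max(y,y')$ and $y^-=\min(y,y')$ on $Z$, and $y^\pm=y$ elsewhere. Let $P^\pm$ be the distributions on $X_j$ that the transition rule associates with $y^\pm$.

A region containing some $(z,b'')$ with $z\in Z$ contains no other state of $X_j$. So $P^\pm$ gives it the same mass as $T_{(y,b)}$ or as $T_{(y',b)}$ does. Every other region has the same mass under $P^\pm$ as under $T_{(y,b)}$. Thus $P^+$ and $P^-$ satisfy all interval constraints, and Lemma 1B gives
$$g\ge P^+(V)-P^-(V)=\frac1{2k|Y_j|}\sum_{z\in Z}|y(z)-y'(z)|\ge\frac1{16k}.$$
This completes the induction.

The uncrowded states of $X_N$ occupy at least $|Y_N|$ regions. By Lemma 2, $|Y_2|\ge k^{k/2}$ and $|Y_{j+1}|\ge2^{|Y_j|}$. Hence $|Y_N|\ge\exp_{N-1}(\frac k2\log k)$. ∎

### Proof of Theorem 1

Horizon $N$ implies duration $N$, and $g\le\varepsilon$ implies $\mu(g)\le\varepsilon$. Also $R_{\rm 2m}\le R_{\rm bel}$, because belief functions are 2-monotone. The theorem now follows from Propositions 1–3. ∎

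### Proof of Theorem 2

Take an interval abstraction of Example 5, and suppose that $\mu(g)\le2^{-21}$.

The expected number of steps from a non-goal state is $2$, and the law of the later modes does not depend on that state. So there is a constant $\kappa$ with
$$\frac{3j}{48}\le V(x,j)-\kappa\le\frac{3j+2}{48}.$$
States of different modes therefore differ in value by at least $1/48$.

Put $\theta=1/1536=1/(32\cdot48)$, and call a non-goal region *good* if its gap is less than $\theta$. By Lemma 1B, costs within a good region differ by less than $\theta$. Such a region contains only one mode. Within it, the coordinate of $x$ that enters the cost differs by less than $1/32$.

**Step 1: successors stay together.** Let $(x,j)$ and $(x',j)$ share a good region. We claim that there is at most one $i$ for which the region of $t_i(x)$ is good and does not contain $t_i(x')$.

Suppose that $i\ne l$ are two such indices. Let $p,p'$ be the marginals of $T_{(x,j)}$ and $T_{(x',j)}$. The regions of $t_i(x)$ and $t_l(x)$ each contain a single mode. Each therefore has mass $1/32$ under $p$ and mass $0$ under $p'$. All masses are multiples of $1/32$, so some region $\nu'$ has $p'(\nu')\ge p(\nu')+1/32$.

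Fix $t\in\nu'$. Obtain $P_i$ from $T_{(x,j)}$ by moving the atom at $t_i(x)$ to $t$, and define $P_l$ likewise. On every region, both distributions have mass between that of $p$ and that of $p'$. So both are admissible. But
$$|P_i(V)-P_l(V)|=\tfrac1{32}\,|V(t_i(x))-V(t_l(x))|\ge\theta,$$
which contradicts Lemma 1B.

**Step 2: an infinite good path forces a finite region.** Let $D$ be the set of $x\in[0,1)^2$ for which some $(x,j)$ lies in a region that is not good. Suppose that $x^0,x^1,\dots\in[0,1)^2\setminus D$ satisfy $x^{n+1}=f_{h_n}(x^n)$. We show that the region of $(x^0,0)$ is finite.

Let $(y^0,0)$ belong to that region, and put $y^{n+1}=f_{h_n}(y^n)$. By induction and Step 1, the states $(x^{n+1},i)$ and $(y^{n+1},i)$ share a good region for at least three of the four $i$ with $\lfloor i/4\rfloor=h_n$. These include an even and an odd $i$. Hence $z^n=x^n-y^n$ satisfies $\|z^n\|_\infty<1/32$ for all $n\ge1$.

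For $n\ge1$, the vector $z^{n+1}-4U_{h_n}z^n$ is integral and has norm less than $13/32$, so it is zero. Since $\|U_h^{-1}\|_\infty=3$, we obtain $\|z^{n+1}\|_\infty\ge\frac43\|z^n\|_\infty$. Boundedness forces $z^1=0$. Thus $y^0$ is one of the finitely many preimages of $x^1$ under $f_{h_0}$.

**Step 3: most points have such a path.** Write $|\cdot|$ for Lebesgue measure. By Markov's inequality, $|D|\le16\mu(g)/\theta<1/64$. Define an increasing sequence of sets by
$$D_0=D,\qquad D_{n+1}=D\cup\{x:f_h(x)\in D_n\text{ for all }h\}.$$
On the set in braces, $J\mathbf 1_{D_n}=1$. Lemma 4, applied to $\mathbf 1_{D_n}-|D_n|$, gives
$$|D_{n+1}|\le|D|+\|J\mathbf 1_{D_n}\|_2^2\le\tfrac1{64}+|D_n|^2+\tfrac34|D_n|.$$
By induction, $|D_n|\le1/8$ for all $n$. So $D_\infty=\bigcup_nD_n$ has measure at most $1/8$.

Every $x\notin D_\infty$ has an image $f_h(x)\notin D_\infty$, since otherwise all four images would lie in one $D_n$. Each such $x$ therefore starts an infinite path that avoids $D$. By Step 2, uncountably many states $(x,0)$ lie in finite regions. This is impossible for a finite partition. ∎
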